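# How often does one round of Chvátal cuts fail for a totally half-modular matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a totally half-modular matrix $A$, and draw the entries of $b,c,l,u$ independently and uniformly from the integers in $[-t,t]$. We study the probability that the system $b\le Ax\le c$, $l\le x\le u$ has Chvátal rank greater than 1. It is either identically zero or $\Theta(t^{-k})$ for some integer $k\ge0$. We prove that it is $O(t^{-2})$ if and only if $A$ has no minor $A_3$, the smaller of the two matrices in the recently disproved conjecture of Gerards and Schrijver. We also prove that it is $O(t^{-3})$ if and only if $A$ has none of five explicit minors. Both results come from excluded-minor characterizations for systems whose number of inequalities exceeds their rank by at most one, respectively two.

*Keywords:* Integer programming, Chvátal rank, Edmonds-Johnson property, excluded minors, binary matroids

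## 1. Introduction

The *Chvátal closure* $P'$ of a rational polyhedron $P\subseteq\mathbb R^n$ is what remains of $P$ after imposing $\alpha x\le\lfloor\delta\rfloor$ for every valid inequality $\alpha x\le\delta$ with $\alpha$ integral. If $P'$ equals the integer hull $P_I$, then $P$ has *Chvátal rank at most 1*. An integral $m\times n$ matrix $A$ has the *Edmonds-Johnson property* (*EJ property*) if this is the case for

$$b\le Ax\le c,\qquad l\le x\le u \tag{1}$$

whenever $b,c,l,u$ are integral.

An integral matrix is *totally half-modular* if all its nonsingular square submatrices have half-integral inverses. In particular, its entries lie in $\{0,\pm1,\pm2\}$. Its *minors* are obtained by deleting, permuting or negating rows and columns, halving an even row, and pivoting on an entry 1. The pivot turns $\begin{pmatrix}1&g\\f&D\end{pmatrix}$ into $\begin{pmatrix}-1&g\\f&D-fg\end{pmatrix}$. Minors inherit total half-modularity and the EJ property (see [5, 6]).

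The EJ property is understood for several classes of matrices that come from graphs [3, 6, 7, 8, 9]. Gerards and Schrijver conjectured that, among totally half-modular matrices, its only excluded minors are

$$A_3=\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\end{pmatrix},\qquad A_4=\begin{pmatrix}2&1&1&0\\2&1&0&1\\2&0&1&1\end{pmatrix}.$$

Del Pia, Musitelli and Zambelli [6], seeking to understand the role of $A_3$, proved that it is the only excluded minor among the totally half-modular matrices that arise from bidirected graphs by doubling columns.

Del Pia [5] has now disproved the conjecture with three further minimal obstructions, found by computer. Consider the matrices

$$\begin{pmatrix}&&&r&&&\\0&1&1&0&2&0&0\\0&1&0&1&0&2&0\\1&0&1&0&2&0&0\\1&0&0&1&0&2&0\end{pmatrix},\qquad
\begin{aligned}A_7:&\quad r=(0,0,1,-1,2,-2,2),\\ \hat A_6:&\quad r=(0,0,1,-1,0,0,2),\\ \hat A_6^+:&\quad r=(0,0,1,1,0,0,2).\end{aligned}$$

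His obstructions are $A_7$ and the matrices $A_6,A_6^+$ obtained from $\hat A_6,\hat A_6^+$ by deleting the last column.

What, then, does excluding $A_3$ guarantee for an arbitrary totally half-modular matrix? We answer by asking how often the EJ property fails. Let $p_A(t)$ be the probability that (1) has Chvátal rank greater than 1 when the entries of $b,c,l,u$ are independent and uniform in $\{-t,\dots,t\}$. All asymptotic statements are for fixed $A$ and $t\to\infty$. Our main result is the following.

**Theorem 1.** *Let $A$ be a totally half-modular matrix.*

*(a) Either $A$ has the EJ property, or $p_A(t)=\Theta(t^{-k})$ for some integer $k\ge0$.*

*(b) $p_A(t)=O(t^{-2})$ if and only if $A$ has no $A_3$ minor.*

*(c) $p_A(t)=O(t^{-3})$ if and only if $A$ has none of $A_3,A_4,A_7,\hat A_6,\hat A_6^+$ as a minor.*

Thus the conclusion that Gerards and Schrijver conjectured holds for almost all right-hand sides, and excluding $A_3$ is enough for this. Conditioning on the feasibility of (1) does not change these orders, since $x=0$ is feasible with probability bounded away from zero.

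Unlike the characterizations in [6, 9], Theorem 1 assumes no graph structure. It does not characterize the EJ property itself. Its proof derives the list in (c) without computation, and none of the five matrices can be omitted (Proposition 20).

The study of typical right-hand sides goes back to Gomory [10], who showed that usually only the constraints of an optimal basis matter. Oertel, Paat and Weismantel [12] used this to obtain asymptotic densities for sparsity and proximity. To obtain rates of decay, we must also handle the cases in which one or two further constraints matter.

### 1.1. Systems of small excess

The *normals* of $A$ are its rows, the unit vectors, their negatives, and the zero vector. A *system over $A$* is a finite system

$$a_ix\le\beta_i,\qquad i\in S, \tag{2}$$

where the $a_i$ are normals of $A$ and $\beta$ is integral. Write $A_S$ for its matrix. The *excess* of the system, or of the family $(a_i)_{i\in S}$, is $|S|-\operatorname{rank}A_S$. The system is *bad* if its Chvátal rank exceeds 1. Let $\operatorname{ex}(A)$ be the least excess of a bad system over $A$, or $\infty$ if there is none.

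**Theorem 2.** *Let $A$ be totally half-modular. Then $\operatorname{ex}(A)\ge2$ if and only if $A$ has no $A_3$ minor. Moreover, $\operatorname{ex}(A)\ge3$ if and only if $A$ has none of $A_3,A_4,A_7,\hat A_6,\hat A_6^+$ as a minor.*

For example, if $A$ has no $A_3$ minor, then every simplex defined by $n+1$ inequalities over $A$ has Chvátal rank at most 1.

**Theorem 3.** *Let $A$ be totally half-modular. If $\operatorname{ex}(A)$ is finite, then $p_A(t)=\Theta(t^{-\operatorname{ex}(A)})$.*

Since (1) is a system over $A$, a matrix with $\operatorname{ex}(A)=\infty$ has the EJ property. Hence Theorems 2 and 3 imply Theorem 1. We also obtain the exact exponents for the matrices of [6] and for the minimal obstructions listed in [5].

**Corollary 4.** *(a) Let $A$ be a totally half-modular matrix obtained by doubling some columns of a $\{0,\pm1\}$-matrix with at most two nonzero entries per column. Either $A$ has the EJ property or $p_A(t)=\Theta(1/t)$.*

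*(b) We have $\operatorname{ex}(A_3)=1$, $\operatorname{ex}(A_4)=\operatorname{ex}(A_7)=2$, and $\operatorname{ex}(A_6)=\operatorname{ex}(A_6^+)=3$.*

Section 2 proves Theorem 3 and describes the Chvátal closure through a binary matroid. Section 3 determines how the absence of $A_3$ restricts this matroid. Section 4 studies the configuration that produces the other four matrices. Theorem 2 and Corollary 4 are proved in Section 5.

Throughout, $A$ is totally half-modular with $n$ columns. We write $z(Y)=\sum_{i\in Y}z_i$, and $\chi(Y)$ for the characteristic vector of $Y$. Matroid terminology follows [13]. A *cycle* is a disjoint union of circuits, and a *cocycle* is a disjoint union of cocircuits.

## 2. Chvátal closure

The first two lemmas are standard; see [1] and [5, Section 2], where minors are also treated through normals.

**Lemma 5.** *(a) A nonsingular $n\times n$ matrix whose rows are normals has a half-integral inverse. Hence, if an integral vector is a linear combination of independent normals, the coefficients are half-integral.*

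*(b) Let $P$ be defined by (2), and let $s=\beta-A_Sx$. Then $x\in P'$ if and only if $s\ge0$ and $s(D)\ge1$ for all $D\subseteq S$ with $a(D)\in2\mathbb Z^n$ and $\beta(D)$ odd.*

*Proof.* (a) Up to signs and permutations, the matrix is $\begin{pmatrix}T&U\\0&I\end{pmatrix}$, where $T$ is a submatrix of $A$. Its inverse is $\begin{pmatrix}T^{-1}&-T^{-1}U\\0&I\end{pmatrix}$. Any independent set of normals extends to such a matrix by adding unit vectors.

(b) The listed inequalities are the Chvátal cuts with multipliers $\frac12\chi(D)$. Conversely, let $\alpha$ be integral with a finite maximum over $P$. By (a), a basic optimal dual solution has the form $\lambda=\lfloor\lambda\rfloor+\frac12\chi(D)$. So $\alpha x\le\lfloor\lambda\beta\rfloor$ follows from (2) and, if $\beta(D)$ is odd, from the cut for $D$. □

**Lemma 6.** *(a) Let $Z$ be a set of normals. The images of the normals of $A$ in $\mathbb Z^n/(\mathbb Z^n\cap\operatorname{span}Z)$ are, in a suitable lattice basis, the normals of a minor of $A$, denoted $A/Z$.*

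*(b) Take normals that form a basis of $\mathbb Z^n$, and some further nonzero normals, no two of all these equal up to sign. The coordinates of the latter in that basis form a minor of $A$.*

*Proof.* A pivot is a unimodular change of coordinates that exchanges a row with a unit vector. For (a), treat the nonzero members of $Z$ one at a time. Halve the vector if it is even, make it a unit vector by a sign change and a pivot if necessary, and delete that column.

For (b), suppose that a member of the basis is not yet a unit vector up to sign. By independence modulo 2, it has an entry $\pm1$ in a column whose unit vector is not, up to sign, in the basis. Pivot there and repeat. Finally, delete the unwanted rows. □

**Lemma 7.** *If $A'$ is a minor of $A$, then $\operatorname{ex}(A)\le\operatorname{ex}(A')$.*

*Proof.* Only the deletion of a column $j$ needs an argument. Lift the normals of a bad system over $A'$ to normals of $A$, and add $x_j\le0$. The excess is unchanged, and the old polyhedron is a face $F$ of the new polyhedron $P$. Since $F'=P'\cap F$ [14, Section 23.1], the new system is bad. □

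*Proof of Theorem 3.* Put $k=\operatorname{ex}(A)$, and regard (1) as $N=2(m+n)$ inequalities of the form (2), with independent uniform right-hand sides.

Suppose that the resulting polytope $P$ is bad. Choose $\gamma$ whose maximum over $P'$ exceeds its maximum over $P_I$, where the latter may be $-\infty$. Let $x^*$ be a vertex of $P$ maximizing $\gamma$. Let $\Delta\ge1$ bound the absolute values of the subdeterminants of $A$, and let $P_S$ be defined by the inequalities whose slack at $x^*$ is at most $2n^2\Delta$. Then $x^*$ is optimal over $P_S$.

If $P_S$ has an integral point, the proximity theorem of Cook et al. [4] gives an optimal one within $\ell_\infty$-distance $n\Delta$ of $x^*$. This point lies in $P$. Since $P'\subseteq P_S'$, it follows that $P_S$ is bad, whether or not it has integral points. Hence $|S|\ge n+k$.

Thus there are $n$ independent inequalities, and $k$ others whose right-hand sides lie in intervals of length $2n^2\Delta$ determined by the right-hand sides of the first $n$. A union bound over the choice of these inequalities gives $p_A(t)=O(t^{-k})$.

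For the lower bound, take a bad system (2) of excess $k$, and a point $\bar x$ in its closure but not in its integer hull. By minimality of $k$, its normals are distinct and nonzero, so they correspond to $|S|$ of the $N$ inequalities. Fix $|S|-k$ independent columns of $A_S$, and let $z$ be an integral vector supported on them with $\|z\|_\infty\le t/(8n)$.

Use the right-hand side $\beta+A_Sz$ on $S$, and arbitrary integers in $[t/2,t]$ elsewhere. For large $t$, every inequality outside $S$ has slack at least 1 at $\bar x+z$. By Lemma 5(b), $\bar x+z\in P'\setminus P_I$. This gives $\Omega(t^{|S|-k}t^{N-|S|})$ distinct bad choices among $(2t+1)^N$. □

To a family $(a_i)_{i\in S}$ of normals with excess $k$ we attach the following objects.

- The lattices $L=A_S\mathbb Z^n$ and $\hat L=L+2\mathbb Z^S$.
- The binary matroid $B$ on $S$ whose cycles are the sets $Y$ with $\chi(Y)\in\hat L$. Its cocycles are the sets $D$ with $a(D)\in2\mathbb Z^n$.
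- A $k\times S$ matrix $G$ whose rows are a basis of the lattice of *relations* $\{\eta\in\mathbb Z^S:\eta A_S=0\}$.

The columns $g_i$ of $G$ generate $\mathbb Z^k$, and $\ker G=A_S\mathbb R^n$. Negating $a_i$ negates $g_i$ and does not change $B$. A nonzero vector of $\ker G$ with minimal support is *elementary*.

**Lemma 8.** *We have $L=\hat L\cap\ker G$. If $w$ is elementary and $w_i\ne0$, then $2w/w_i\in L$.*

*Proof.* Let $I\subseteq S$ index a maximal independent subfamily. By Lemma 5(a), every vector of $\ker G$ whose entries on $I$ are even integers belongs to $L$. This gives the first statement. For the second, choose $I$ to consist of $i$ and elements on which $w$ vanishes. □

The link between $\{0,\frac12\}$-cuts and binary matroids is familiar from [2, 11]. We use it together with Seymour's theorem on sums of circuits [15]:

*If a binary matroid has no $F_7^*$, $R_{10}$ or $M^*(K_5)$ minor, then every $y\ge0$ that satisfies $y_i\le y(D-i)$ for all cocircuits $D$ and all $i\in D$ is a nonnegative combination of characteristic vectors of circuits.*

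For the system (2), let
$$Q=\operatorname{conv}\{s\in\beta+\hat L:s\ge0\}.$$
This polyhedron has $0,1$ vertices and recession cone $\mathbb R^S_+$.

**Lemma 9.** *If $B$ has no $F_7^*$, $R_{10}$ or $M^*(K_5)$ minor, then the slack vectors of the points of $P'$ form the set $Q\cap\{s:Gs=G\beta\}$.*

*Proof.* The inequalities in Lemma 5(b) are valid for $Q$. It suffices to show that every $s$ satisfying them lies in $Q$. Let $\gamma\ge0$, and let the vertex $\chi(J)$ minimize $\gamma$ over $Q$. Put $y^0_i=1$ for $i\in J$ and $y^0_i=s_i$ otherwise, and define
$$y_i=\min\{y^0(Z):Z\triangle\{i\}\text{ is a cocycle}\}.$$
Then $y\le y^0$. Taking symmetric differences of minimizing sets shows that $y$ satisfies Seymour's inequalities.

For $i\in J$ we have $y_i\ge1-s_i$. Indeed, either $Z$ meets $J$, or $Z+i$ is a cocycle that meets $J$ exactly once, in which case $\beta(Z+i)$ is odd and $s(Z)+s_i\ge1$.

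By the choice of $J$, every circuit $C$ satisfies $\gamma(C\setminus J)\ge\gamma(C\cap J)$. Seymour's theorem now gives
$$\gamma s\ge\sum_{i\notin J}\gamma_iy_i+\sum_{i\in J}\gamma_i(1-y_i)\ge\gamma(J).\qquad\square$$

## 3. Structure of families of normals

We first show that minors of $B$ are realized over minors of $A$.

**Lemma 10.** *Let $Z\subseteq S$.*

*(a) The subfamily indexed by $S\setminus Z$ has matroid $B/Z$, and its relations are those that vanish on $Z$.*

*(b) If the $g_i$ with $i\notin Z$ generate $\mathbb Z^k$, then there is a family over a minor of $A$ with matroid $B\setminus Z$ and with these same vectors $g_i$. This applies when $Z=\{j\}$ and $j$ is not a coloop.*

*Consequently, every minor of $B$ is the matroid of a family of excess at most $k$ over a minor of $A$.*

*Proof.* Part (a) follows from the definitions. For (b), pass to $A/\{a_i:i\in Z\}$. The new lattice $L$ consists of the vectors of the old one that vanish on $Z$, which proves the statement about the $g_i$. If $Y\subseteq S\setminus Z$ is a cycle, then $G\chi(Y)=2Gv$ for some integral $v$ vanishing on $Z$. By Lemma 8, $\chi(Y)-2v\in L$, so $Y$ remains a cycle.

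If $j$ is not a coloop, then $a_j$ has an entry $\pm1$. Hence some $s\in L$ has $s_j=1$, and $Gs=0$ expresses $g_j$ as an integral combination of the other columns. Finally, deleting a coloop is the same as contracting it. □

A family is *spanning* if it has rank $n$. In that case let $\Lambda$ be the lattice generated by its members. By Lemma 5, $2\mathbb Z^n\subseteq\Lambda$. So every $a\in\mathbb Z^n$ satisfies $2a=\mu A_S$ for an integral $\mu$, unique up to relations. The odd entries of any such $\mu$ form a cocycle, which we call *a cocycle of $a$*. The cocycles of $0$ are called *trivial*; they form the row space of $G$ modulo 2.

**Lemma 11.** *(a) By passing to a minor of $A$, any family can be made spanning without changing $L$, $B$ or $G$.*

*For a spanning family, the following hold.*

*(b) Mapping a vector to its cocycles identifies $\mathbb Z^n/\Lambda$ with the cocycle space modulo the trivial cocycles. In particular, the cocycles of the normals span the cocycle space.*

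*(c) Let $a\notin\Lambda$ be a normal with $2a=\mu A_S$, and let $w$ be an elementary $\{0,\pm1\}$-vector. Then $|\mu w|\le2$, and $|\mu w|\le1$ if $w\notin L$.*

*Proof.* (a) Let $H$ be the set of integral vectors in the span of the family. By Lemma 6(a), some set $Z$ of normals maps to a basis of $\mathbb Z^n/H$. Then $\mathbb Z^n=H\oplus\mathbb ZZ$, and we pass to $A/Z$.

(b) Every cocycle $D$ is a cocycle of $a(D)/2$. A vector has a trivial cocycle exactly when $\mu$ can be chosen even, that is, when the vector lies in $\Lambda$.

(c) We may assume $\mu w\ne0$. Let $x$ satisfy $A_Sx=2w/(\mu w)$, so that $ax=1$. It suffices to show that $x$ is integral. Choose $n-1$ independent $a_i$ with $w_i=0$. Together with $a$ they form a basis of $\mathbb R^n$. Write any $v\in\mathbb Z^n$ in this basis as $v=\lambda a+\sum\lambda_ia_i$. The coefficients are half-integral, so $2\lambda a\in\Lambda$. Since $a\notin\Lambda$ and $2a\in\Lambda$, the number $\lambda=vx$ is an integer. □

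A set is *thin* in a matroid if it meets every circuit in at most two elements. The next lemma is our way of finding $A_3$ minors.

**Lemma 12.** *Suppose that the family has excess 1.*

*(a) Each $g_i$ lies in $\{0,\pm1,\pm2\}$, and $i$ is a loop of $B$ if $|g_i|=2$.*

*(b) If $A$ has no $A_3$ minor, then $\{i:g_i\ne0\}$ is thin in $B$.*

*Proof.* (a) If $i\ne j$ and $g_i,g_j\ne0$, then $g_je_i-g_ie_j$ is elementary. By Lemma 8, $|g_i/g_j|\in\{\frac12,1,2\}$. Since the $g_i$ generate $\mathbb Z$, some $|g_j|$ equals 1. If $|g_i|=2$, then Lemma 8 puts one of $2e_j\pm e_i$ in $L$, so $i$ is a loop.

(b) Suppose that a circuit $C$ contains three elements with $g_i\ne0$. By (a), $g_i\in\{0,\pm1\}$ on $C$. Using Lemma 10, delete the elements outside $C$ and contract those with $g_i=0$. After sign changes, we obtain a family with
$$L=\{s\in\mathbb Z^S:s(S)=0,\text{ all entries of $s$ have the same parity}\},$$
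where $|S|\ge4$ is even because $S$ is a cycle. Among such families over minors of $A$, take one with $|S|$ least, and make it spanning.

Let $a\notin\Lambda$ be a normal; one exists by Lemma 11(b). Applying Lemma 11(c) to $e_i-e_j$ shows that the entries of $\mu$ differ by at most 1. Hence $2a=a(D)$ for a nonempty proper subset $D$ of even size. Negating $a$ replaces $D$ by $S\setminus D$.

If $|S|\ge6$, we may assume $|D|\ge4$. In the quotient by $a$, the family indexed by $D$ again has a lattice of the displayed form, since $|S\setminus D|$ is even. This contradicts minimality.

So $S=\{1,2,3,4\}$. By Lemma 11(b), after renumbering, $y=-(a_1+a_2)/2$ and $y'=-(a_1+a_3)/2$ are normals, and $a_1,y,y'$ form a lattice basis. In this basis, $-a_2,a_4,-a_3$ are the rows of $A_3$. Lemma 6(b) gives the minor. □

For a family of excess 2, let $E_0$ be the set of elements with $g_i\in2\mathbb Z^2$. Divide the other elements into *classes* $E_1,E_2,E_3$ according to $g_i$ modulo 2. At least two classes are nonempty. Put
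$$u_1=(1,0),\qquad u_2=(0,1),\qquad u_3=(-1,-1).$$

**Lemma 13.** *Suppose that the family has excess 2. Vectors $g_i$ from two different classes form a basis of $\mathbb Z^2$. Every element of $E_0$ is a loop or has $g_i=0$. In suitable coordinates, one of the following holds.*

- ***Pure case:*** *$g_i=\pm u_h$ for all $i\in E_h$ and $h=1,2,3$.*
- ***Mixed case:*** *$g_i=\pm u_1$ on $E_1$, $g_i=\pm u_2$ on $E_2$, and $g_i\in\{\pm(1,1),\pm(1,-1)\}$ on $E_3$. Any two elements of $E_3$ form a cycle.*

*Proof.* Let $j\notin E_0$, and let $v$ be the primitive vector in the direction of $g_j$. The family $S-j$ has excess 1, and its relations are generated by $(\det(v,g_i))_i$. By Lemma 12(a), $|\det(v,g_i)|\le2$. If $i$ lies in another class, this determinant is odd, hence $\pm1$. It follows that every $g_j$ with $j\notin E_0$ is primitive, that the first statement holds, and that
$$|\det(g_j,g_i)|\le2\qquad(j\notin E_0,\ i\in S). \tag{3}$$

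Let $i\in E_0$ with $g_i\ne0$, and take $j,j'$ from different classes. By (3), $g_i=\lambda g_j+\lambda'g_{j'}$ with $\lambda,\lambda'\in\{0,\pm2\}$. By Lemma 8, $e_i-\lambda e_j-\lambda'e_{j'}\in L$, so $i$ is a loop.

If the vectors within each class are parallel, we are in the pure case. Otherwise, some $i,j$ in one class, say $E_3$, have $|\det(g_i,g_j)|=2$. In the basis $(g_i\pm g_j)/2$, inequality (3) says that every column of $G$ has $\ell_1$-norm at most 2. This gives the stated vectors.

For nonparallel $g_i,g_j$ in $E_3$ and any $h\in E_1\cup E_2$, there is an elementary vector of the form $e_i\pm e_j\pm2e_h$. It lies in $L$ by Lemma 8, so $\{i,j\}$ is a cycle. The remaining pairs in $E_3$ are symmetric differences of two such cycles. □

The *type* of a set $Y$ is $(|Y\cap E_1|,|Y\cap E_2|,|Y\cap E_3|)$. For a cycle, these three numbers have the same parity.

**Lemma 14.** *Suppose that the family has excess 2 and $A$ has no $A_3$ minor. The following hold, also with the classes permuted.*

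*(a) If $j\in E_3$, then $E_1\cup E_2$ is a nonempty thin cocycle of $B/j$.*

*(b) The type of a circuit is a permutation of $(0,0,0)$, $(2,0,0)$, $(1,1,1)$ or $(2,2,0)$.*

*(c) If $C$ is a circuit of type $(2,2,0)$ and $j\in E_3$, then some $U\subseteq C$ of type $(1,1,0)$ makes $U+j$ a cycle.*

*(d) Suppose that the family is spanning, $j\in E_1$ and $j'\in E_2$. If a cocycle $D$ of a normal avoids $j$ and $j'$, then $D$ is thin in $B/\{j,j'\}$.*

*Proof.* The relation $(\det(g_j,g_i))_i$ is odd exactly on $E_1\cup E_2$. So (a) follows from Lemma 12 applied to $S-j$.

Let a circuit $C$ have type $(n_1,n_2,n_3)$, and let $j\in E_3$. If $j\in C$, or if $j$ is outside the closure of $C$, then $C-j$ is a circuit of $B/j$, and (a) gives $n_1+n_2\le2$. Otherwise there is a circuit $U+j$ with $U\subseteq C$. By parity and the case just treated, $U$ has type $(1,1,0)$. This proves (c). Applied to each nonempty class, it also proves (b).

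For (d), let the normal be $a$. Since $g_j,g_{j'}$ form a basis, we can subtract twice a relation from $\mu$ so that $\mu_j=\mu_{j'}=0$. The family obtained by removing $j,j'$ and adding $a$ has excess 1, and its relation is nonzero on $D$. Every circuit of $B/\{j,j'\}$ is contained in a circuit of its matroid. Now apply Lemma 12. □

**Lemma 15.** *If $A$ has no $A_3$ minor and the excess is at most 2, then $B$ has no $F_7^*$, $R_{10}$ or $M^*(K_5)$ minor.*

*Proof.* Otherwise, by Lemmas 10 and 11, we may assume that $B$ is one of these matroids and that the family is spanning. We may also assume that the excess is exactly 2. Indeed, the cocycle space has dimension at least 4, so there is a normal $a\notin\Lambda$. Adding $a$ raises the excess by one. The new element lies in no cocycle, since $2\mathbb Z^n\subseteq\Lambda$, so it is a loop. Deleting it by Lemma 10(b) restores $B$ and keeps the higher excess.

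Every contraction $R_{10}/j$ is isomorphic to $M^*(K_{3,3})$. Every nonempty Eulerian subgraph of $K_{3,3}$ contains a path of three edges, and every such path lies in a bond. Thus there is no nonempty thin cocycle, contrary to Lemma 14(a).

In the other two cases, every nonempty thin cocycle of $B/j$ has three elements. This is clear for $F_7^*/j\cong M(K_4)$. A nonempty Eulerian subgraph of $K_5-j$ other than a triangle contains a path $abcd$. This path lies in a bond separating $\{a,c\}$ from $\{b,d\}$, because the fifth node can be placed so that both sides are connected.

The three pairwise sums of $|E_1|,|E_2|,|E_3|$ cannot all equal 3. So we may assume that $E_3=\emptyset$ and that $E_1,E_2$ are disjoint cocycles of size 3. This excludes $F_7^*$, since any two lines of the Fano plane meet.

Hence $E_1,E_2$ are triangles $vab$, $vcd$ of $K_5$, and $E_0=\{ac,ad,bc,bd\}$. By Lemma 11(b), some normal has a cocycle $D$ containing $ac$. Adding $E_1$ or $E_2$ if necessary, we make $D$ avoid $va$ and $vc$. By Lemma 14(d), $D$ meets each bond of $K_5-va-vc$ in at most two edges.

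The bond with side $\{a,b\}$ gives $|D\cap E_0|\le2$. If $D\cap E_0$ is $\{ac\}$ or $\{ac,bd\}$, then parity forces $ba,ac,cd\in D$, and these edges lie in the bond with side $\{a,d\}$. By symmetry, the remaining case is $D\cap E_0=\{ac,ad\}$. Then the 4-cycle $acvd$ is a cocycle of the same normal. It avoids $vb$ and $cd$, and it lies in the bond of $K_5-vb-cd$ with side $\{a,v\}$. This contradicts Lemma 14(d). □

**Lemma 16.** *Suppose that the excess is 2 and $B$ has disjoint circuits $C,C'$ of type $(2,2,0)$ whose union contains no other circuit. Then $A$ has an $A_3$ minor.*

*Proof.* Delete the elements outside $C\cup C'$, contract those remaining in $E_0$, and make the family spanning. We may write
$$C=\{1,2,3,4\},\quad C'=\{5,6,7,8\},\quad E_1=\{1,2,5,6\},\quad E_2=\{3,4,7,8\}.$$
The cocycles are the sets that meet both $C$ and $C'$ evenly. By Lemma 11(b), some normal has a cocycle $D$ with $|D\cap E_1|$ odd. By symmetry, $D$ meets $\{1,2\}$ and $\{3,4\}$ oddly, and $\{5,6\}$ and $\{7,8\}$ evenly.

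After adding trivial cocycles and renumbering, $D=\{2,4\}\cup C'$. This set is not thin in $B/\{1,3\}$, so Lemma 14(d) gives an $A_3$ minor. □

## 4. Circuit triangles

Consider a pure family of excess 2. A *circuit triangle* consists of disjoint sets $X_1,X_2,X_3$ such that the union of any two is a circuit, and $X_h\setminus E_0$ consists of two elements of $E_h$. We call these two elements $h$ and $h'$.

Two matroids will occur. The first is $M(K_4)$ on $\{1,1',2,2',3,3'\}$, with cycle space spanned by
$$\{1,2,3\},\qquad\{1',2',3\},\qquad\{2,2',3,3'\}. \tag{4}$$
The second is the cycle matroid of the triangular prism. It has three further elements $r_1,r_2,r_3\in E_0$, the *rungs*, and its cycle space is spanned by
$$\{1,2,3\},\qquad\{1',2',3'\},\qquad\{1,1',r_2,r_3\},\qquad\{2,2',r_1,r_3\}. \tag{5}$$

**Lemma 17.** *Suppose that $A$ has no $A_3$ minor and $B$ has a circuit triangle. Then some minor of $A$ has a spanning family with matroid (4) or (5), whose relations are generated by*
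$$a_1+a_{1'}=a_2+a_{2'}=a_3+a_{3'}. \tag{6}$$

*Proof.* Delete all elements outside $X_1\cup X_2\cup X_3$. By Lemma 13, $g_i=0$ on what remains of $E_0$. After sign changes, the relations are given by (6). By Lemmas 10 and 11(a), it suffices to obtain (4) or (5) by deleting and contracting elements of $E_0$.

Let $C=X_2\cup X_3$. As long as some element of $X_1\cap E_0$ is outside the closure of $C$, contract it. This preserves the circuit triangle. By Lemma 14(c), the elements $1,1'$ also lie in the closure of $C$. So for each $i\in X_1$ there is now a set $U_i\subseteq C$, unique up to complementation in $C$, such that $U_i+i$ is a cycle.

By parity, after relabelling within pairs, we may assume that $U_1\setminus E_0=\{2,3\}$ and that $U_{1'}\setminus E_0$ is $\{2',3\}$ or $\{2',3'\}$. In the first case, deleting $X_1\cap E_0$ and contracting $C\cap E_0$ gives (4). Assume the second case.

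**17.1.** *We may assume that $U_1\cap U_{1'}=\emptyset$. Then $Y=C\setminus(U_1\cup U_{1'})$ lies in $E_0$ and meets $X_2$, and $Y\cup\{1,1'\}$ is a cycle.*

If $U_1\cap U_{1'}\ne\emptyset$ and $U_1\cup U_{1'}\ne C$, then $(U_1\triangle U_{1'})\cup\{1,1'\}$ contains none of the other six nonempty cycles in $C\cup\{1,1'\}$. It is then a circuit of type $(2,2,2)$, contrary to Lemma 14(b). If $U_1\cup U_{1'}=C$, we complement both sets and relabel. Finally, the cycle $Y\cup\{1,1'\}$ cannot lie inside the circuit $X_1\cup X_3$, so $Y$ meets $X_2$. ⋄

For $i\in X_1\cap E_0$, parity allows us to choose $U_i$ so that $U_i\setminus E_0$ is empty or $\{2,2'\}$.

**17.2.** *If $U_i\subseteq E_0$ and $U_i$ meets $Y$, then $U_i\subseteq Y$.*

The set $(C\setminus U_i)+i$ is a circuit of type $(0,2,2)$. By Lemma 14(c), some cycle through $1$ in $C\cup\{i,1\}$ avoids $U_i$. Each of the four cycles through $1$ in this set meets $U_i$ in $U_i\cap U_1$ or in $U_i\setminus U_1$. The latter is nonempty, so $U_i\cap U_1=\emptyset$. The same argument applies to $1'$. ⋄

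**17.3.** *Some $i\in X_1\cap E_0$ has $2,2'\in U_i$ and $\emptyset\ne U_i\cap Y\ne Y$.*

Suppose not, and let $I=\{i\in X_1:U_i\subseteq Y\}$. By 17.2, every other $i\in X_1$ has $U_i\cap Y\in\{\emptyset,Y\}$. The cycle $X_1\cup X_2$ is the symmetric difference of all the cycles $U_i+i$ and possibly $C$. Therefore $X_2\cap Y$ is the symmetric difference of the $U_i$ with $i\in I$, or its complement in $Y$.

It follows that $(X_2\cap Y)\cup I$ or $(X_2\cap Y)\cup I\cup\{1,1'\}$ is a cycle. By 17.1, it is a nonempty proper subset of the circuit $X_1\cup X_2$, a contradiction. ⋄

Take $r_1=i$ as in 17.3, $r_2\in Y\setminus U_i$ and $r_3\in Y\cap U_i$. Deleting the other elements of $X_1\cap E_0$ and contracting the other elements of $C\cap E_0$ gives (5). □

**Lemma 18.** *Suppose that $A$ has no $A_3$ minor and has a spanning family with relations (6). If the matroid is (4), then $A$ has an $A_4$ minor. If it is (5), then $A$ has an $A_7$, $\hat A_6$ or $\hat A_6^+$ minor.*

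*Proof.* The vectors $e_h-e_{h'}$ are elementary. So are the characteristic vectors of the *transversals*, the sets consisting of one element from each pair $\{h,h'\}$. For a normal $a\notin\Lambda$ with $2a=\mu A_S$, put
$$\delta_h=\mu_h-\mu_{h'},\qquad \alpha=\mu_{1'}+\mu_{2'}+\mu_{3'}.$$
Adding relations changes $(\mu_{1'},\mu_{2'},\mu_{3'})$ to any integral triple with sum $\alpha$, and keeps the $\delta_h$.

*Matroid (4).* Here $\Lambda$ has index 2, and every nontrivial cocycle is a transversal. Take a normal $a\notin\Lambda$. The $\delta_h$ are odd, so Lemma 11(c) gives $\delta_h=\pm1$. Relabel within pairs so that all equal 1.

The values of $\mu$ on the transversals are then $\alpha,\dots,\alpha+3$, and they lie in $[-2,2]$. Negating $a$ and relabelling if necessary, we have $\alpha=-1$. Thus $2a=a_1+a_2-a_{3'}$. The vectors $-a,a_1,a_2,a_3$ form a lattice basis, in which $a_{3'},a_{2'},a_{1'}$ are the rows of $A_4$.

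*Matroid (5).* Write $f_h=a_{r_h}$ and $\rho_h=\mu_{r_h}$. The elementary vectors $e_{r_h}$ and $e_h-e_{h'}$ are not in $L$, so $|\rho_h|,|\delta_h|\le1$. Since $\mu$ has even sum on each cycle, $\alpha$ is even and $\delta_1\equiv\rho_2+\rho_3\pmod2$, and symmetrically. In particular, some $\delta_h$ is zero.

The six transversals other than $\{1,2,3\}$ and $\{1',2',3'\}$ are not cycles. Hence $|\alpha+\delta_h|\le1$ and $|\alpha+\delta_h+\delta_l|\le1$ for $h\ne l$. So $\alpha=0$, and $\delta$ is zero or a permutation of $(1,-1,0)$. Therefore
$$2a=\sum_h\delta_ha_h+\sum_h\rho_hf_h.$$

By Lemma 11(b), the support of $\rho$ identifies $\mathbb Z^7/\Lambda$ with the group of subsets of $\{1,2,3\}$. For a normal, this support cannot have size two. If it were $\{1,2\}$, then $\{1,2,r_1,r_2\}$ would be a cocycle of $a$ and a circuit of $B/\{1',2'\}$, contrary to Lemma 14(d).

The supports that occur must generate the group. By symmetry, they include $\{1\}$, $\{2\}$, and either $\{3\}$ or $\{1,2,3\}$. After negating some $f_h$, we obtain normals $y_1,y_2,y_3$ with
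$$a_2-a_3=f_1+2y_1,\qquad a_1-a_3=f_2+2y_2,\qquad f_3-2y_3\in\{a_2-a_1,\ f_1-f_2,\ f_1+f_2\}. \tag{7}$$
The vectors $-a_{3'},a_3,f_1,f_2,y_1,y_2,y_3$ form a lattice basis. In it, $f_3,a_2,a_1,-a_{2'},-a_{1'}$ are the rows of $A_7$, $\hat A_6$ or $\hat A_6^+$, respectively. □

The points with slack $\frac13$ in the next proof are of the kind used in [5].

**Lemma 19.** *If $A$ has an $A_3$ minor, then $\operatorname{ex}(A)\le1$. If it has an $A_4$, $A_7$, $\hat A_6$ or $\hat A_6^+$ minor, then $\operatorname{ex}(A)\le2$.*

*Proof.* By Lemma 7, we may assume that $A$ is the matrix in question. The slack vectors of the integral solutions of (2) are the nonnegative vectors in $\beta+L$.

For $A_3$, take the family in the proof of Lemma 12, with signs changed so that $G=(1,-1,-1,-1)$, and let $\beta=(1,2,0,0)$. An integral solution with $s_1=0$ would have $s_2,s_3,s_4$ odd with sum 1. So $s_1\ge1$ on $P_I$. Nonempty cocycles have at least two elements, so by Lemma 5(b) the slack vector $\frac12\mathbf 1$ belongs to a point of $P'$.

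For the other matrices, take the six or nine normals described in the proof of Lemma 18. They satisfy (6) and have excess 2. They are nonzero and distinct modulo 2, so nonempty cocycles have at least three elements. Thus the slack vector $\frac13\mathbf 1$ belongs to a point of $P'$ whenever $G\beta=0$.

For $A_4$, let $\beta=\chi(\{1',2',3'\})$, which is not in $L$. Integral solutions have $s\ne0$, and hence $s_1+s_{1'}\ge1$. This inequality cuts off $\frac13\mathbf 1$.

For the remaining three, (6) and (7) show that the matroid is (5). Let $\beta=\chi(R)$, where $R$ is the set of rungs. An integral solution has odd degree at each node of the prism. So $s(S)\ge3$ and $s(R)\ge1$, and both are equalities only for a perfect matching $\{h,h',r_h\}$. These matchings violate $Gs=0$. Hence $s(S)+s(R)\ge5$ on $P_I$, whereas $\frac13\mathbf 1$ gives 4. □

## 5. Proof of Theorem 2

The "only if" directions are Lemma 19. For the converses, suppose that $A$ has no $A_3$ minor and $k=\operatorname{ex}(A)\le2$. We show that $k=2$ and that some pure family has a circuit triangle. Lemmas 17 and 18 then complete the proof.

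Choose a bad system (2) of excess $k$ with $|S|$ least. Some minimal face of $P'$ contains no integral point. Let $\bar s$ be its slack vector. By Lemmas 9 and 15, $\bar s$ is a vertex of $Q\cap\{s:Gs=G\beta\}$. By Lemma 8, $\bar s\notin\beta+\hat L$.

Let $\Phi$ be the smallest face of $Q$ containing $\bar s$, and let $V$ be the linear space parallel to $\Phi$. Since $\bar s$ is a vertex of the intersection, $G$ is injective on $V$. Hence $1\le\dim\Phi\le k$. For $d\in\hat L$, put $\varepsilon(d)=Gd/2\in\mathbb Z^k$.

**Claim 1.** *Every point of $\Phi$ vanishes on the loops of $B$.*

A loop $i$ lies in no cocycle. By Lemma 5(b), removing inequality $i$ leaves all other inequalities of the closure unchanged. If $\bar s_i>0$, our minimal face would remain a face, and the smaller system would be bad. So $\bar s_i=0$, and then $s_i=0$ on $\Phi$. ⋄

**Claim 2.** *$\varepsilon(V\cap\hat L)$ is a proper subgroup of $\mathbb Z^k\cap GV$.*

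Let $z$ be a vertex of $\Phi$. Then $G(\bar s-z)/2=\varepsilon(\beta-z)$ lies in $\mathbb Z^k\cap GV$. If it equalled $\varepsilon(d)$ with $d\in V\cap\hat L$, injectivity would give $\bar s=z+d\in\beta+\hat L$. ⋄

Write $d'\sqsubseteq d$ if each $d'_i$ lies between $0$ and $d_i$. We will use the following exchange property:

$$\text{if a face of $Q$ contains $z,\,z+d\in\beta+\hat L$, and $d'\sqsubseteq d$ with $d'\in\hat L$, then it contains $z+d'$.} \tag{8}$$

This holds because $z+d'$ and $z+d-d'$ lie in $Q$ and have the same midpoint as $z$ and $z+d$.

A *piece* is a vector that vanishes on loops and is either $\pm2e_i$ or a $\{0,\pm1\}$-vector whose support is a circuit. An unbounded edge of $\Phi$ has a direction $2e_i$, which is a piece by Claim 1. The ends of a bounded edge are $0,1$ vectors, and by (8) their difference is a piece. We use these pieces as the directions of the edges.

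When $k=2$, call the vectors $\pm u_h$ *short roots* and the vectors $u_h-u_l$, $h\ne l$, *long roots*. All roots are primitive.

**Claim 3.** *We have $k=2$. For every piece $p$, the vector $\varepsilon(p)$ is zero or a root. In the pure case, $\varepsilon(p)=u_h-u_l$ forces the support of $p$ to contain two elements of $E_h$, two of $E_l$, and none of the third class. In the mixed case, $\varepsilon(p)\in\{0,\pm1\}^2$.*

If $k=1$, Lemma 12 gives $|\varepsilon(p)|\le1$ for every piece. The direction of $\Phi$ then has $\varepsilon=\pm1$, contrary to Claim 2.

Now use Lemmas 13 and 14(b), counting $\pm2e_i$ as two copies of $i$. In the pure case, types $(2,0,0)$ and $(1,1,1)$ give zero or a short root. Type $(2,2,0)$ gives $\lambda u_1+\lambda'u_2$ with $\lambda,\lambda'\in\{0,\pm1\}$, and the permuted types are symmetric.

In the mixed case, types $(2,0,2)$ and $(0,2,2)$ do not occur, since two elements of $E_3$ form a cycle. So each coordinate of $Gp$ is a sum of at most two terms $\pm1$. ⋄

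Since roots are primitive, Claims 2 and 3 give $\dim\Phi=2$. Fix a vertex $z$ of $\Phi$, and let $p,q$ be the directions of the two edges leaving $z$. The roots $\varepsilon(p),\varepsilon(q)$ are independent and, by Claim 2, do not generate $\mathbb Z^2$. Computing determinants shows that one of them is long, say $u_h-u_l$, and that the other is either long or $\pm(u_h+u_l)$.

**Claim 4.** *Both edges are bounded, and the supports of $p$ and $q$ meet.*

Suppose not. Then the supports are disjoint, or one direction, say $q$, is $2e_i$. In the latter case, if $p_i=-1$, replace $z$ by $z+p$ and $p$ by $-p$. Now $p_jq_j\ge0$ for all $j$, and $z+p+q\in\Phi$. By (8),
$$\text{every $d\in\hat L$ with $d\sqsubseteq p+q$ lies in $V$.} \tag{9}$$
Exchanging $p$ and $q$ if necessary, and permuting the classes in the pure case, we may assume $\varepsilon(p)=\pm(1,-1)$.

If $E_3=\emptyset$, then $\varepsilon(q)=\pm(1,1)$. The supports of $p,q$ are then disjoint circuits of type $(2,2,0)$. Since $V$ is spanned by $p$ and $q$, (9) shows that their union contains no other circuit. This contradicts Lemma 16.

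So $E_3\ne\emptyset$. We find $j\in E_3$ and vectors $p'\sqsubseteq p$, $q'\sqsubseteq q$ such that
$$p',q'\in e_j+\hat L,\qquad Gp'=\pm(1,-1),\qquad Gq'=\pm(1,1).$$

First consider a piece $d$ that vanishes on $E_3$ and has $\varepsilon(d)\in\{\pm1\}^2$. It has type $(2,2,0)$, and its two elements in each class contribute equally to $Gd$. For any $j\in E_3$, let $d'$ be its restriction to the set $U$ of Lemma 14(c). Then $d'\in e_j+\hat L$ and $Gd'=\varepsilon(d)$.

In the pure case, this construction applies to $p$. If $q$ vanishes on $E_3$, then $\varepsilon(q)=\pm(1,1)$, and it applies to $q$ too. Otherwise choose $j\in E_3$ with $q_j\ne0$, and let $q'=\operatorname{sign}(q_j)e_j$.

In the mixed case, $\varepsilon(q)=\pm(1,1)$. If $d\in\{p,q\}$ has $d_i\ne0$ for some $i\in E_3$, take $d'=\operatorname{sign}(d_i)e_i$. Each coordinate of $Gd$ is a sum of two equal terms, so $Gd'=\varepsilon(d)$. By Lemma 13, $d'\in e_j+\hat L$ for every $j\in E_3$.

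In either case, (9) gives $p'+q'\in V\cap\hat L$, and $\varepsilon(p'+q')\in\{\pm u_1,\pm u_2\}$. Together with $\varepsilon(p)$, this vector generates $\mathbb Z^2$, contrary to Claim 2. ⋄

By Claim 4, the vectors $z$, $z+p$, $z+q$ are $0,1$, so $p$ and $q$ agree on their nonempty common support. If $d\in\hat L$ and $d\sqsubseteq p-q$, then $d\in V$ by (8). Since $d$ vanishes on the common support, it is a multiple of $p-q$. Hence $p-q$ is a piece, and $\varepsilon(p)-\varepsilon(q)$ is a root.

The vectors $(u_h-u_l)\pm(u_h+u_l)$ are not roots, so $\varepsilon(p)$ and $\varepsilon(q)$ are both long. The difference of two independent long roots is either long or three times a short root. So all three roots are long, and they are pairwise independent.

By Claim 3, the family is pure, and the supports of $p$, $q$, $p-q$ are circuits of types $(2,2,0)$, $(2,0,2)$, $(0,2,2)$ in some order. Each element of their union lies in exactly two of them. Their pairwise intersections therefore form a circuit triangle. □

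### 5.1. The known obstructions

Here we use [5, Theorem 1.2]: the matrices $A_3,A_4,A_6,A_6^+,A_7$ are totally half-modular, are minor-minimal without the EJ property, and none is a minor of another.

*Proof of Corollary 4.* For the matrices in (a), and for $A_3$, the binary matroid of $(A\ \ I)$ is graphic. The matroid of a family of excess 0 is a contraction of it, so Lemmas 8 and 9 give $\operatorname{ex}(A)\ge1$. By [6, Theorem 1], a matrix in (a) without the EJ property has an $A_3$ minor. Theorems 2 and 3 now give (a), the values for $A_3,A_4,A_7$, and the lower bound 3 for $A_6,A_6^+$.

Over $A_6$ and $A_6^+$, the nine normals of Lemma 19 have rank 6 and the same matroid as before. After sign changes, their additional relation is $f_1+f_2+f_3=0$. Let $\beta$ be $(1,1,-1)$ on the rungs and zero elsewhere. The argument of Lemma 19 shows that this system of excess 3 is bad. □

**Proposition 20.** *The five matrices in Theorem 1(c) are totally half-modular, and none is a minor of another.*

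*Proof.* Let $\hat A$ be $\hat A_6$ or $\hat A_6^+$. Halving the last two columns of $A_6$ gives a totally unimodular matrix [5]. A nonsingular submatrix of $\hat A$ that uses the last column has the form $\begin{pmatrix}v&2\\T&0\end{pmatrix}$. Since $v$ vanishes on the doubled columns, $vT^{-1}$ is integral, and the inverse is half-integral. So $\hat A$ is totally half-modular.

In the notation of (7), only $\pm f_3$ and $\pm y_3$ have a nonzero last coordinate. In $A_3$ and in $A_4$, every linear hyperplane misses at least three pairs of opposite normals. An $A_3$ or $A_4$ minor of $\hat A$ must therefore send $y_3$ or $f_3$ to zero, and so is a minor of $\hat A/\{y_3\}$ or $\hat A/\{f_3\}$. The first is $A_6$ or $A_6^+$, which has no such minor. We show that the second has the EJ property.

In $\hat A_6/\{f_3\}$, use the lattice basis $f_1,\ a_3+f_1,\ f_1-a_{3'},\ y_1,\ y_3,\ y_2+y_3$. After doubling the normal $y_2$ and negating the last three basis vectors, every row is the difference of two coordinates, with the last three columns doubled. Such a matrix has the EJ property by [3, 7], and so does its minor $\hat A_6/\{f_3\}$.

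The normals of $\hat A_6^+/\{f_3\}$ other than $\pm y_3$ are, after a unimodular change of coordinates, normals of $\hat A_6/\{f_3\}$. The column of $y_3$ is even, and deleting it gives a proper minor of $A_6^+$, which has the EJ property. By [5, Theorem 1.4], these conditions imply that $\hat A_6^+/\{f_3\}$ has the EJ property.

It remains to compare the three $5\times7$ matrices. They have no even rows, so if one is a minor of another, their normals agree up to a unimodular map. But $A_7$ is a minimal obstruction, while the other two are not. Finally, the normals of $\hat A_6$ form a regular matroid. Those of $\hat A_6^+$ do not, because its quotient by $y_1,y_2,y_3,a_2$ contains the four-point line $f_1,f_2,f_1\pm f_2$. □
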